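# Two obstructions to exact alignment of graph databases with arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two complete graphs on $n$ vertices carry edge weights which, once matched by a hidden uniform permutation, are i.i.d. pairs with law $P$. For jointly Gaussian weights, Ganassali proved that the threshold for exact recovery is set by transpositions, and that it equals the threshold for detection. We determine how far these two statements extend.

For every sequence of laws having a density with respect to the product of their marginals, exact recovery has the sharp threshold $\min(nJ,\Gamma)=\log n$. Here $J$ is the Rényi divergence of order $1/2$ from $P$ to the nearest product measure, and $\Gamma$ is the least information per vertex carried by the edges that meet a large set. Under a mild $\chi^2$ condition, $\Gamma$ can be replaced by $nI/2$, where $I$ is the mutual information of $P$. Transpositions then give the threshold if and only if $I\ge 2J$ asymptotically, and recovery is as easy as detection if and only if $I\le 2J$. Gaussian weights lie exactly on the boundary.

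The transposition threshold can be too low by a factor $2$, already for unweighted graphs, and never by more. When $I/J$ stays below $2$, we also find the critical window.

## Introduction

**Aligning weighted graphs.** In graph alignment, one observes two graphs with dependent edge weights and looks for the hidden correspondence between their vertices. Ganassali [Gan20] and, independently, Wu, Xu and Yu [WXY21] solved this problem for standard Gaussian weights with correlation $\rho$: the threshold for exact recovery is $n\rho^2=4\log n$.

Two features of [Gan20] stand out. First, its converse uses only transpositions, so at first order the true alignment is optimal as soon as no swap improves it. Second, the threshold is the same as that for detecting the dependence [WXY20]. We ask which laws of the weights have either feature.

**Known thresholds.** For Bernoulli weights with joint probabilities $p_{ab}$, Cullina and Kiyavash [CK16] showed that
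$$n(\sqrt{p_{00}p_{11}}-\sqrt{p_{01}p_{10}})^2\ge 2\log n+\omega(1)$$
suffices for exact recovery. The constant $2$ was lowered to the optimal value $1$ for sparse graphs [CK17] and in the subsampling model [WXY21]. Transpositions also decide the threshold for vector-shaped databases [CMK18].

For weights in a finite alphabet, [SGE21] gives sufficient conditions and a converse based on mutual information, which do not match in general. Recent extensions to vertex attributes [YG26, HTY26] and to several graphs [AH26] concern Gaussian or Bernoulli edges. We know of no earlier sharp threshold for exact recovery with general weights.

**Model with arbitrary weights.** Let $P=P_n$ be a probability measure on a product of two standard Borel spaces, with marginals $\mu,\nu$. Put $Q=\mu\otimes\nu$. Our only standing assumption is that $P$ has a density $L=dP/dQ$. The spaces and the law may depend on $n$ in any way.

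Draw $\pi^*$ uniformly in $\mathcal S_n$. Given $\pi^*$, the pairs $(A_e,B_{\pi^*(e)})$, $e\in\binom{[n]}2$, are i.i.d. with law $P$. Let $\mathsf s_n$ be the largest value of $\mathbb P(\hat\pi=\pi^*)$ over all estimators $\hat\pi(A,B)$. Define
$$
I=\mathbb E_P\log L,\qquad \chi^2=\mathbb E_Q(L-1)^2,\qquad J=-2\log\max_{\mu',\nu'}\int\sqrt{dP\,d(\mu'\otimes\nu')},
$$
where the maximum is over product probability measures. The quantity $J$ is a Rényi mutual information [LP19], and $J\le I$ by Jensen's inequality.

For $D\subset[n]$, let $E(D)$ be the set of edges with at least one endpoint in $D$. Set
$$
\ell_e=\log L(A_e,B_{\pi^*(e)}),\qquad \ell(D)=\sum_{e\in E(D)}\ell_e,
$$
$$
\Gamma=\text{a median of}\ \min_{|D|\ge n/\sqrt{\log n}}\frac{\ell(D)}{|D|}.
$$
The $\ell_e$ are i.i.d., so $\Gamma$ depends only on $n$ and on the law of one real random variable.

**Detection problem.** Let $\mathbb Q$ be the law of $(A,B)$ when $P$ is replaced by $Q$. Write $\mathrm{TV}_n$ for the total variation distance between the law of $(A,B)$ and $\mathbb Q$. The dependence can be detected with vanishing error if $\mathrm{TV}_n\to1$. No test beats guessing asymptotically if $\mathrm{TV}_n\to0$.

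### Main results

Throughout, $\varepsilon\in(0,1]$ is fixed and the hypotheses are required for large $n$. The first two theorems hold for every sequence of laws.

**Theorem 1 (Achievability part).** *If $\min(nJ,\Gamma)\ge(1+\varepsilon)\log n$, then $\mathsf s_n\to1$. The same holds if $nJ\ge(2+\varepsilon)\log n$.*

**Theorem 2 (Converse part).** *If $nJ\le\log n-5\log\log n$, or if $\Gamma\le(1-\varepsilon)\log n$, then $\mathsf s_n\to0$.*

We call $nJ=\log n$ the *local threshold*. It is where the Bhattacharyya union bound over transpositions starts to vanish. Above it, the truth beats every permutation at Hamming distance $o(n)$ (Section 2.1).

Call the sequence of laws *diffuse* if $\chi^2\le n^{-1+o(1)}$. At the critical scale, this covers Gaussian weights and all laws with $L\le n^{o(1)}$.

**Theorem 3 (Diffuse laws).** *Suppose that the laws are diffuse.*

1. *$\mathsf s_n\to1$ if $\min(nJ,nI/2)\ge(1+\varepsilon)\log n$, and $\mathsf s_n\to0$ if $\min(nJ,nI/2)\le(1-\varepsilon)\log n$.*
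2. *$\mathrm{TV}_n\to1$ if $nI/2\ge(1+\varepsilon)\log n$, and $\mathrm{TV}_n\to0$ if $nI/2\le(1-\varepsilon)\log n$.*

The detection threshold in part 2 is known for Gaussian and dense Erdős–Rényi graphs [WXY20]. General weights are treated in [OPH24] under other hypotheses. We include a proof because it also gives the following finer result.

**Theorem 4 (Critical window).** *Suppose that the laws are diffuse and $nJ\ge(1+\varepsilon)\log n$. Put $S=\ell([n])-\log n!$. Then*
$$
\mathbb P(S\ge6\sqrt n)-o(1)\le \mathsf s_n\le\mathbb P(S\ge-\log n)+o(1).
$$
*Moreover, $\mathrm{TV}_n\to0$ if $\mathbb P(S\ge-\log n)\to0$, and $\mathrm{TV}_n\to1$ if $\mathbb P(S\ge\log n)\to1$.*

**Limits of the Gaussian picture.** Theorem 3 divides diffuse laws into three classes.

| $\lim I/J$ | Exact recovery threshold | Equals the local threshold | Equals the detection threshold |
|---|---|---|---|
| in $[1,2)$ | $nI=2\log n$ | no | yes |
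| $2$ | either formula | yes | yes |
| in $(2,\infty]$ | $nJ=\log n$ | yes | no |

Gaussian weights have $J\sim\rho^2/4$ and $I\sim\rho^2/2$, so they belong to the middle row. The first row already contains pairs of unweighted graphs. Write $\phi(z)=z\log z-z+1$, and let $\Phi$ be the standard normal distribution function.

**Corollary 5 (Transpositions do not give the threshold).** *Fix $\kappa\in[0,1)$. Let both weights be Bernoulli$(p)$, with $p_{11}=\kappa p^2$ and $np^2\asymp\log n$. Exact recovery and detection both have the sharp threshold*
$$np^2=\frac{2\log n}{\phi(\kappa)},$$
*whereas the local threshold is $np^2=\log n/(1-\sqrt\kappa)^2$. Their ratio takes every value in $(1,2]$, and equals $2$ at $\kappa=0$.*

*If $\kappa>0$, let $V=\mathrm{Var}(\ell_e)$ and $z_n=\big(\binom n2I-\log n!\big)\big/\sqrt{\binom n2V}$. Then $\mathsf s_n=\Phi(z_n)+o(1)$. Also, $\mathrm{TV}_n$ tends to $0$ or $1$ when $z_n$ tends to $-\infty$ or $+\infty$ respectively.*

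Thus the constant $2$ cannot be lowered in Theorem 1, nor in the general Bernoulli condition of [CK16]. Complementing one graph makes the example positively correlated, with unequal densities.

One can also make each of $A$ and $B$ a Gaussian Wigner matrix. Split $\mathbb R$ into two intervals of Gaussian masses $p$ and $1-p$, and replace each bit by an independent Gaussian conditioned on the corresponding interval. This leaves the likelihoods unchanged. Gaussian marginals are therefore not enough for transpositions to decide the threshold.

Without diffuseness, $\Gamma$ cannot be replaced by $nI/2$. Appendix A.4 gives a law for which the obstruction is a set of intermediate size.

### Paper organization

Section 1 bounds moments of the likelihood along the orbits of a permutation. Sections 2 and 3 prove Theorems 1 and 2, and Section 4 treats diffuse laws. Three technical proofs and the computations for the examples are in Appendix A.

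Several tools come from earlier work. The Bhattacharyya bound along orbits is from [CK16, CMK18]. Comparing subgraph densities with the cycle type of a competing permutation is an idea of Ding and Du [DD23]. Lemma 3 adapts the change-of-measure converse of channel coding, and Theorem 4 parallels the normal approximation in that theory; see [PPV10] for both. The truncated second moment in Section 4 follows [WXY20].

## 1. Preliminaries

### 1.1 Definitions and notations

Logarithms are natural, and "w.h.p." means with probability $1-o(1)$. We pass to subsequences when a proof splits into cases.

**Permutations.** For $\sigma\in\mathcal S_n$, let $D_\sigma$ and $F_\sigma$ be its sets of moved and fixed points, with sizes $d_\sigma$ and $f_\sigma$. Let $c_2(\sigma)$ count its $2$-cycles, and $\mathrm{cyc}(\sigma)$ all its cycles, including fixed points. Put $|\sigma|=n-\mathrm{cyc}(\sigma)$.

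At most $n^d$ permutations move $d$ points, and at most $n!/f!$ fix $f$ points. We also use the classical identity
$$
\sum_\sigma z^{\mathrm{cyc}(\sigma)}=\prod_{j=0}^{n-1}(z+j),\qquad\text{which gives}\qquad\sum_\sigma n^{-|\sigma|}\le e^{n/2}.\tag{1}
$$

**Edge orbits.** Let $k_i$ be the length of the cycle of $\sigma$ through $i$. If $i$ and $j$ lie in different cycles, the orbit of the edge $\{i,j\}$ has length $\mathrm{lcm}(k_i,k_j)$. If they lie in one cycle of length $k$, the orbit has length $k$, unless $k$ is even and $j=\sigma^{k/2}(i)$. That orbit has length $k/2$, and we call it *antipodal*. Each even cycle has exactly one antipodal orbit.

If $|D|=d$, then $|E(D)|=d(n-(d+1)/2)$. The only edges of $E(D_\sigma)$ fixed by $\sigma$ are its $2$-cycles. Hence $\sigma$ moves at least $d_\sigma(n-1-d_\sigma/2)$ edges.

**Operators.** Let $R:L^2(\nu)\to L^2(\mu)$ have kernel $\sqrt L$. Its Hilbert–Schmidt norm is $1$, so the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $R^*R$ sum to $1$.

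If $u^2,v^2$ are the densities of the absolutely continuous parts of $\mu',\nu'$, the integral defining $J$ equals $\langle u,Rv\rangle$. Since $R$ is compact with a nonnegative kernel, the maximum is attained and $\lambda_1=e^{-J}$.

### 1.2 MAP estimation, information of a set of vertices

Write $L_e^\pi=L(A_e,B_{\pi(e)})$ and $\Lambda_\pi=\prod_eL_e^\pi$. Given $\pi^*=\pi$, the data have density $\Lambda_\pi$ with respect to $\mathbb Q$. The MAP estimator maximizes $\Lambda_\pi$ and attains $\mathsf s_n$. Outside Section 3, we take $\pi^*=\mathrm{id}$ by symmetry.

We have $\mathbb Ee^{-\ell_e/2}=\int\sqrt{dP\,dQ}\le e^{-J/2}$. Markov's inequality and a union bound over $2^n$ sets show that w.h.p.
$$
\ell(D)\ge J|E(D)|-2n\qquad\text{for all }D.\tag{2}
$$

We will need to cap the contribution of a single edge. Given $t$, put $T=2t+\log\log n$, $\bar L=\min(L,e^T)$ and $\bar\ell_e=\min(\ell_e,T)$. Define $\bar\ell(D)$ accordingly, and set
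$$
\Delta=\max_D\{t|D|-\ell(D)\},\qquad\bar\Delta=\max_D\{t|D|-\bar\ell(D)\}.
$$

**Lemma 1.** *Suppose that $nJ\le3\log n$ and $\log n\le t\le2\log n$. There are deterministic numbers $a_n$ such that w.h.p. both $\Delta$ and $\bar\Delta$ lie within $57n$ of $a_n$. Moreover, $P(L>4)\le36J$.*

The proof is in Appendix A.1.

### 1.3 Control of likelihoods along an orbit

**Lemma 2.** *Let $O$ be an edge orbit of $\sigma$, of length $m$.*

1. *If $m\ge2$, then $\mathbb E\prod_{e\in O}(L_e^\sigma/L_e^{\rm id})^{1/2}\le(\sum_i\lambda_i^2)^{m/2}$.*
2. *If $0\le\theta\le1-1/m$, then $\mathbb E\prod_{e\in O}(L_e^\sigma)^\theta\le1$.*
3. *$\mathbb E\prod_{e\in O}(\bar L_e^\sigma)^{1-1/(2m)}\le4+e^{T/2}P(L>4)$.*
4. *$\mathbb E\prod_{e\in O}L_e^\sigma\le1+\chi^{2m}$.*

*Products over different orbits are independent.*

*Proof.* Different orbits involve disjoint sets of pairs $(A_e,B_e)$, which gives independence. Write each expectation as an integral under $\mathbb Q$ by inserting $\prod_{e\in O}L_e^{\rm id}$. The $2m$ variables $A_e,B_e$ form a cycle whose links are alternately $L_e^{\rm id}$ and $L_e^\sigma$.

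The integral in part 1 is $\mathrm{Tr}(R^*R)^m=\sum_i\lambda_i^m\le(\sum_i\lambda_i^2)^{m/2}$.

For part 4, assume $\chi^2<\infty$ and let $K$ have kernel $L-1$. Both $K$ and $K^*$ annihilate constants, and $\|K\|_{\rm HS}^2=\chi^2$. The integral is therefore $1+\mathrm{Tr}(K^*K)^m\le1+\chi^{2m}$.

For $h\in O$, put $W_h=\prod_{e\in O\setminus\{h\}}L_e^\sigma$. Removing one link turns the cycle into a path. The density $L$ integrates to $1$ in either variable, so integrating from an end of the path gives $\mathbb EW_h=1$. Since
$$\prod_{e\in O}(L_e^\sigma)^{1-1/m}=\prod_{h\in O}W_h^{1/m},$$
Hölder's inequality proves part 2 for $\theta=1-1/m$. Jensen's inequality gives the smaller values of $\theta$.

The product in part 3 is at most $\prod_h\big(W_h(\bar L_h^\sigma)^{1/2}\big)^{1/m}$. By Hölder's inequality, it suffices to bound $\mathbb E[W_h(\bar L_h^\sigma)^{1/2}]$. The event $L_h^{\rm id}>4$ contributes at most $e^{T/2}P(L>4)$, by integrating the path from the end opposite to $A_h$. On the complementary event, bound the link $L_h^{\rm id}$ by $4$. Then $A_h$ appears only in $(\bar L_h^\sigma)^{1/2}$, whose integral over $A_h$ is at most $1$. The remaining path integrates to $1$. ∎

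## 2. Achievability result

This section proves Theorem 1.

### 2.1 What the first moment method gives

Suppose that $J\ge j:=c\log n/n$ for a constant $c>0$. For large $n$, the sequence $(\lambda_i)$ is majorized by $(e^{-j},1-e^{-j})$, so
$$\sum_i\lambda_i^2\le e^{-2j}+(1-e^{-j})^2\le e^{-2j+2j^2}.$$
Apply Markov's inequality to $(\Lambda_\sigma/\Lambda_{\rm id})^{1/2}$ and use Lemma 2(1). With $d=d_\sigma$,
$$
\mathbb P(\Lambda_\sigma\ge\Lambda_{\rm id})\le e^{-(j-j^2)d(n-1-d/2)}\le\left(2n^{-c(1-d/(2n))}\right)^d.\tag{3}
$$

For $c=2+\varepsilon$, the sum over $\sigma\ne\mathrm{id}$ is at most $\sum_{d\ge2}(2n^{-\varepsilon/2})^d=o(1)$. This proves the second assertion of Theorem 1.

For $c=1+\varepsilon$, the same bound holds for the sum over $d\le\varepsilon n/2$, because $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$. So if $nJ\ge(1+\varepsilon)\log n$, then w.h.p.
$$
\Lambda_\sigma<\Lambda_{\rm id}\qquad\text{whenever }0<d_\sigma\le\varepsilon n/2.\tag{4}
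$$

### 2.2 Weighting the edges by cycle lengths

Now assume $\min(nJ,\Gamma)\ge t:=(1+\varepsilon)\log n$. By Section 2.1, we may also assume $nJ\le3\log n$. Call a permutation $\pi$ *admissible* if
$$
\sum_{e\in E(D)}\log\bar L_e^\pi\ge t|D|-3n\sqrt{\log n}\qquad\text{for all }D\subset[n].
$$
Consider the estimator that maximizes $\Lambda_\pi$ over admissible permutations.

**The truth is admissible.** By the definition of $\Gamma$ and by (2), we have $\Delta\le2n\sqrt{\log n}+2n$ with probability at least $1/2-o(1)$. Lemma 1 gives $a_n\le2n\sqrt{\log n}+O(n)$. Hence $\bar\Delta\le3n\sqrt{\log n}$ w.h.p., as required.

**The probability that a competitor is admissible.** Fix $\sigma$, and put
$$\theta_i=1-1/k_i,\qquad\theta_{\{i,j\}}=\max(\theta_i,\theta_j).$$
Then $\sum_i\theta_i=|\sigma|$. An edge $e$ meets $D_u:=\{i:\theta_i>u\}$ exactly when $\theta_e>u$. So if $\sigma$ is admissible,
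$$
\sum_e\theta_e\log\bar L_e^\sigma=\int_0^1\sum_{e\in E(D_u)}\log\bar L_e^\sigma\,du\ge t|\sigma|-3n\sqrt{\log n}.\tag{5}
$$

The weight $\theta_e$ is constant on each orbit. On a non-antipodal orbit of length $m$, it is at most $1-1/m$, and Lemma 2(2) applies. On an antipodal orbit, it equals $1-1/(2m)$. There Lemma 2(3) and Lemma 1 give a factor of at most
$$4+36J\,n^{1+\varepsilon}\sqrt{\log n}\le n^\varepsilon\log^2n.$$
If $\sigma$ has $b_\sigma$ even cycles, we conclude that
$$
\mathbb E\prod_e(\bar L_e^\sigma)^{\theta_e}\le(n^\varepsilon\log^2n)^{b_\sigma}.
$$

Let $g_\sigma$ be the number of points in cycles of length at least $3$. A cycle of length $k\ge3$ contributes at least $k-2\ge k/3$ to $|\sigma|-b_\sigma$, and shorter cycles contribute $0$. Thus $|\sigma|-b_\sigma\ge g_\sigma/3$. Markov's inequality and (5) now give
$$
\mathbb P(\sigma\text{ is admissible})\le e^{4n\sqrt{\log n}}\,n^{-|\sigma|}\,n^{-\varepsilon g_\sigma/3}.\tag{6}
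$$

**Conclusion.** Every $\sigma\ne\mathrm{id}$ falls in one of the following cases.

- If $d_\sigma\le\varepsilon n/2$, it is excluded by (4).
- If $g_\sigma>\varepsilon^2n/4$, use (6). By (1), the sum of (6) over these permutations is $o(1)$.
- Otherwise, $d_\sigma>\varepsilon n/2$ and $g_\sigma\le\varepsilon^2n/4$. Since $|\sigma|\le(d_\sigma+g_\sigma)/2$, inequality (3) gives
$$
\mathbb P(\Lambda_\sigma\ge\Lambda_{\rm id})\le2^nn^{-(1+\varepsilon)d_\sigma/2}\le2^nn^{-|\sigma|}n^{-\varepsilon^2n/8}.
$$
By (1), the sum over these permutations is again $o(1)$.

So w.h.p. the truth is the unique admissible maximizer, and Theorem 1 follows. ∎

## 3. Converse bound: change of measure on a set of vertices

Both parts of Theorem 2 come from one inequality.

**Lemma 3.** *Let $Q'=\mu'\otimes\nu'$ be a product probability measure, and let $r$ be the density with respect to $P$ of its absolutely continuous part. Put $r_e=r(A_e,B_{\pi^*(e)})$. For every estimator and every $D\subset[n]$,*
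$$
\mathbb E\Big[\mathbf 1_{\hat\pi=\pi^*}\prod_{e\in E(D)}r_e\Big]\le\frac1{|D|!}.
$$

*Proof.* The left side is at most the success probability of $\hat\pi$ in the model where the pairs indexed by $E(D)$ have law $Q'$ instead of $P$. In that model, the law of $(A,B)$ given $\pi^*$ depends only on the restriction of $\pi^*$ to $[n]\setminus D$. Given this restriction and the data, $\pi^*$ is uniform on $|D|!$ permutations. ∎

### 3.1 Large sets

Take $Q'=Q$, so that $r_e=e^{-\ell_e}$, and take $t=\log n$. For $|D|=d$, Lemma 3 gives
$$
\mathbb P\big(\hat\pi=\pi^*,\ \ell(D)\le d\log n-2n\big)\le e^{-2n}n^d/d!\le e^{-n}.
$$
A union bound over $D$ yields $\mathsf s_n\le\mathbb P(\Delta<2n)+o(1)$.

Suppose that $\Gamma\le(1-\varepsilon)\log n$. Then $\Delta\ge\varepsilon n\sqrt{\log n}$ with probability at least $1/2$, so $\mathsf s_n\le1/2+o(1)$. By Section 2.1, this forces $nJ\le3\log n$ for large $n$. Lemma 1 then shows that w.h.p. $\Delta\ge\varepsilon n\sqrt{\log n}-114n\ge2n$. Hence $\mathsf s_n\to0$.

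The choice $D=[n]$ also gives, for every law,
$$
\mathsf s_n\le\mathbb P(S\ge-\log n)+1/n.\tag{7}
$$

### 3.2 Small sets

Suppose that $nJ\le\log n-5\log\log n$. Let $Q'$ attain the maximum in the definition of $J$. Then
$$
\mathbb E\sqrt{r_e}=e^{-J/2},\qquad\mathbb Er_e\le1,\qquad\mathbb E(\sqrt{r_e}-1)^2\le J.\tag{8}
$$
Let $U$ be a fixed set of $m=\lfloor n/\log^2n\rfloor$ vertices, so that $mJ\to0$. We look for a set $D\subset U$ on which $\prod_{e\in E(D)}r_e$ is large.

**Edges leaving $U$.** The variables $X_i=\prod_{j\notin U}r_{\{i,j\}}$, $i\in U$, are i.i.d. They satisfy $\mathbb EX_i\le1$ and $\mathbb E\sqrt{X_i}\ge n^{-1/2}\log^{5/2}n$.

Put $a=n^{-1/2}\log^{5/4}n$. We claim that for some $x>0$, the probability $q=\mathbb P(X_i\ge x)$ satisfies
$$
xq^2\ge a^2.\tag{9}
$$
If not, then $\mathbb P(\sqrt{X_i}\ge u)\le\min(1,a/u,1/u^2)$ for all $u>0$. Integrating gives
$$\mathbb E\sqrt{X_i}\le2a(1+\log(1/a))=O(n^{-1/2}\log^{9/4}n),$$
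a contradiction.

Since $xq\le1$, inequality (9) gives $mq\ge ma^2\to\infty$. The set $D_0=\{i\in U:X_i\ge x\}$ therefore has size $(1+o(1))mq$ w.h.p. It is independent of the variables $r_e$ with $e\subset U$. Put $d=\lceil mq/2\rceil$.

**Edges inside $U$.** Call such an edge *bad* if $r_e<1/4$. By (8), an edge is bad with probability at most $4J$. A given vertex thus lies on a bad edge with probability at most $4mJ=o(1)$. So w.h.p. $D_0$ contains $d$ vertices that lie on no bad edge.

Let $w_e=\max(\sqrt{r_e},1/2)$. From the identity $1/w=1+(1-w)+(1-w)^2/w$ and (8), we get $\mathbb E[1/w_e]\le1+3J$. Given $D_0$ with $|D_0|\le3d$, it follows that
$$
\mathbb E\sum_{D\subset D_0,\ |D|=d}\ \prod_{e\in E(D),\ e\subset U}w_e^{-1}\le8^de^{3Jmd}\le9^d.
$$
So w.h.p. every product in this sum is at most $10^d$.

**Conclusion.** Choose $D\subset D_0$ of size $d$ meeting no bad edge. Then $r_e=w_e^2$ on the edges of $E(D)$ inside $U$. Hence w.h.p. some $D\subset U$ of size $d$ satisfies $\prod_{e\in E(D)}r_e\ge(x/100)^d$. By Lemma 3 and (9),
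$$
\mathsf s_n\le o(1)+\binom md\frac{(100/x)^d}{d!}\le o(1)+\Big(\frac{100e^2m}{xd^2}\Big)^d\le o(1)+\Big(\frac{400e^2}{ma^2}\Big)^d=o(1).
$$
This completes the proof of Theorem 2. ∎

## 4. Diffuse laws: detection and the critical window

In this section the laws are diffuse. Put $M=2+n\chi^2=n^{o(1)}$. For $F\subset[n]$, write $\ell^{\rm in}(F)=\sum_{e\subset F}\ell_e$. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 4.** *For $0<u<1$,*
$$
\log\mathbb Ee^{u\ell_e}\le u(1+u)M^u(I+1/n),\qquad\log\mathbb Ee^{-u\ell_e}\le-u(1-u)M^{-u}(I-1/n).
$$

**Lemma 5.** *Let $c>0$ and $\beta\in(0,1]$ be constants with $c\beta<1$, and suppose that $nI/2\le c\log n$. Then w.h.p. every set $F$ of size $f\le\beta n$ satisfies*
$$
\ell^{\rm in}(F)\le\log f!-f+5\sqrt n.\tag{10}
$$

### 4.1 The explicit threshold

Take $u=(\log M\log n)^{-1/2}$, so that $u\log M\to0$ and $u\log n\to\infty$. Use Lemma 4 in Chernoff's bound, with deviation $n/u$. Each tail has probability at most $e^{-n}$. So w.h.p., uniformly in $D$,
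$$
\ell(D)=(1+o(1))I|E(D)|+o(n\log n).\tag{11}
$$

Suppose that $\min(nJ,nI/2)\ge(1+\varepsilon)\log n$. Apply (11) when $|D|\ge\varepsilon n/4$, and (2) when $n/\sqrt{\log n}\le|D|<\varepsilon n/4$. Together they give $\Gamma\ge(1+\varepsilon/2)\log n$.

If instead $nI/2\le(1-\varepsilon)\log n$, then (11) with $D=[n]$ gives $\Gamma\le(1-\varepsilon/2)\log n$. Theorem 3(1) now follows from Theorems 1 and 2.

### 4.2 Detection

Under $\mathbb Q$, the event $\max_\pi\Lambda_\pi\ge n\cdot n!$ has probability at most $1/n$. Therefore
$$
\mathrm{TV}_n\ge\mathbb P(S\ge\log n)-1/n.\tag{12}
$$
With (11), this proves the first half of Theorem 3(2).

For the second half, we count the short orbits in $E(D_\sigma)$. There are $c_2(\sigma)$ orbits of length $1$. An orbit of length $2$ either meets a $2$-cycle or is antipodal in a $4$-cycle, so there are at most $nc_2(\sigma)+n$ of them. By Lemma 2(4),
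$$
\Xi(\sigma):=\mathbb E\prod_{e\in E(D_\sigma)}L_e^\sigma\le\exp\big\{(\chi^2+n\chi^4)c_2(\sigma)+n\chi^4+n^2\chi^6\big\}.\tag{13}
$$
In particular, $\Xi(\sigma)\le\exp(n^{o(1)})$ uniformly in $\sigma$.

Suppose that $nI/2\le(1-\varepsilon)\log n$, so that Lemma 5 applies with $\beta=1$. Let $G_\pi$ be the event that the variables $\log L_e^\pi$ satisfy (10) for all $F$ of size at most $\beta n$. Set
$$Z=\frac1{n!}\sum_\pi\Lambda_\pi\mathbf 1_{G_\pi}.$$
This variable is at most the likelihood ratio of the data with respect to $\mathbb Q$, and $\mathbb E_{\mathbb Q}Z=1-o(1)$. By symmetry,
$$
\mathbb E_{\mathbb Q}Z^2=\frac1{n!}\sum_\sigma\mathbb E\big[\Lambda_\sigma\mathbf 1_{G_{\rm id}\cap G_\sigma}\big],\qquad\Lambda_\sigma=e^{\ell^{\rm in}(F_\sigma)}\prod_{e\in E(D_\sigma)}L_e^\sigma.\tag{14}
$$
The two factors of $\Lambda_\sigma$ are independent.

**First case: $f_\sigma\le n^{3/4}$.** By (13), the expectation in (14) is at most
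$$(1+\chi^2)^{f_\sigma^2/2}\,\Xi(\sigma)\le(1+o(1))e^{\zeta\,\mathrm{cyc}(\sigma)},\qquad\zeta=n^{-1/5}.$$
By (1), these terms contribute at most $(1+o(1))\prod_{j=1}^n\big(1+(e^\zeta-1)/j\big)=1+o(1)$.

**Second case: $n^{3/4}<f_\sigma\le\beta n$.** At most $n!/f!$ permutations fix $f$ points. By (10) and (13), these terms contribute at most
$$\sum_{f>n^{3/4}}\exp\{-f+5\sqrt n+n^{o(1)}\}=o(1).$$

Thus $Z\to1$ in $L^2(\mathbb Q)$, which implies $\mathrm{TV}_n\to0$. This proves Theorem 3. ∎

### 4.3 The critical window

We now prove Theorem 4. The upper bound on $\mathsf s_n$ is (7), and the assertion $\mathrm{TV}_n\to1$ follows from (12).

Put $c=1+\varepsilon/4$ and $\beta=1-\varepsilon/2$, so that $c\beta<1$. If $nI/2>c\log n$, then $\mathsf s_n\to1$ by Theorem 3 and $\mathbb P(S\ge\log n)\to1$ by (11), so nothing remains to prove. We may therefore assume that Lemma 5 applies with these constants.

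**Recovery.** Suppose that (4) and (10) hold and that $S\ge6\sqrt n$. If $\sigma\ne\mathrm{id}$ satisfies $\Lambda_\sigma\ge\Lambda_{\rm id}$, then $f=f_\sigma\le\beta n$ and
$$
\prod_{e\in E(D_\sigma)}L_e^\sigma\ge e^{\ell([n])-\ell^{\rm in}(F_\sigma)}\ge\frac{n!}{f!}\,e^{f+\sqrt n}.
$$
By Markov's inequality and (13), the probability that any $\sigma$ reaches this last bound is at most $\sum_f\exp\{-f-\sqrt n+n^{o(1)}\}=o(1)$. Hence $\mathsf s_n\ge\mathbb P(S\ge6\sqrt n)-o(1)$.

**Detection.** Suppose that $\mathbb P(S\ge-\log n)\to0$. Add two requirements to $G_\pi$:

- $\Lambda_\pi\le n!/n$;
- $\Lambda_\pi>\Lambda_{\pi'}$ for every $\pi'\ne\pi$ that differs from $\pi$ at no more than $\varepsilon n/2$ points.

By the hypothesis and (4), we still have $\mathbb E_{\mathbb Q}Z\to1$. In (14), the identity contributes at most $1/n$. The terms with $0<d_\sigma\le\varepsilon n/2$ vanish, because $G_{\rm id}$ and $G_\sigma$ are then disjoint. The two cases of Section 4.2 cover all other terms. So $\mathrm{TV}_n\to0$. ∎

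**Remark.** Theorem 4 does not give the window for jointly Gaussian weights, since $nJ\sim\log n$ at their threshold. The elementary bound (7) still applies. In that model $\mathrm{Var}(\ell_e)=\rho^2$, and Chebyshev's inequality gives $\mathsf s_n\to0$ when $n\rho^2\le4\log n-4-\varepsilon$. The term $\log\log n$ in the converse of [Gan20] is therefore not part of the true threshold.

## A. Additional proofs

### A.1 Proof of Lemma 1: truncation and concentration

Let $H$ be the Hellinger distance, normalized by $H^2(P,Q)=\mathbb E_Q(\sqrt L-1)^2$. The optimal product measure $\mu'\otimes\nu'$ is within $\sqrt J$ of $P$. Taking marginals gives $H(\mu,\mu')\le\sqrt J$ and $H(\nu,\nu')\le\sqrt J$. By the triangle inequality, $H^2(P,Q)\le9J$.

For $L>4$ we have $L\le4(\sqrt L-1)^2$, so $P(L>4)\le36J$. For $L\le4$ we have $L\log^2L=O((\sqrt L-1)^2)$. Thus $\mathbb E\bar\ell_e^2=O(JT^2)$.

The variable $\bar\Delta$ is $1$-Lipschitz in each $\bar\ell_e$. The Efron–Stein inequality gives
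$$\mathrm{Var}\,\bar\Delta\le\tbinom n2\mathrm{Var}\,\bar\ell_e=O(n\log^3n).$$
With $a_n=\mathbb E\bar\Delta$, we get $|\bar\Delta-a_n|\le n$ w.h.p. Since $\Delta\le\bar\Delta$, it remains to show that $\bar\Delta\le\Delta+56n$ w.h.p.

Call $e$ *heavy* if $\ell_e>T$, and put $\tilde\ell_e=\bar\ell_e-2t\,\mathbf 1_{e\text{ heavy}}$. On a heavy edge, $\tilde\ell_e=\log\log n$. Hence
$$\mathbb Ee^{-\tilde\ell_e}\le1+36J/\log n\le1+108/n.$$
The sum of $\tilde\ell_e$ over any fixed edge set is therefore below $-56n$ with probability at most $e^{-2n}$. So w.h.p. it is at least $-56n$ on $E(D)\setminus E(D')$, for all $3^n$ pairs $D'\subset D$.

Given $D$, let $D'$ consist of its vertices that lie on no heavy edge. Then $E(D')$ has no heavy edge, while $E(D)\setminus E(D')$ has at least $|D\setminus D'|/2$. It follows that
$$
\bar\ell(D)\ge\ell(D')+t|D\setminus D'|-56n,
$$
so $t|D|-\bar\ell(D)\le\Delta+56n$. ∎

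### A.2 Proof of Lemma 4: moments of order close to zero

Consider
$$g_+(z)=z^{1+u}-1-(1+u)(z-1),\qquad g_-(z)=1+(1-u)(z-1)-z^{1-u}.$$
These functions vanish at $1$ together with their first derivatives, as do $\phi(z)$ and $(z-1)^2$. Treating $z\le M$ and $z>M$ separately gives
$$
g_+''(z)\le u(1+u)M^u\Big(\frac1z+\frac1M\Big),\qquad g_-''(z)\ge u(1-u)M^{-u}\Big(\frac1z-\frac1M\Big).
$$
Integrating twice from $1$ replaces the last factors by $\phi(z)\pm(z-1)^2/(2M)$.

Now put $z=L$ and take expectations under $Q$. We have $\mathbb E_Qg_+(L)=\mathbb Ee^{u\ell_e}-1$ and $\mathbb E_Qg_-(L)=1-\mathbb Ee^{-u\ell_e}$. Also $\mathbb E_Q\phi(L)=I$ and $\chi^2/M\le1/n$. The inequality $\log y\le y-1$ finishes the proof. ∎

### A.3 Proof of Lemma 5: information inside a set

First consider sizes $f\le n/M$. Then $\mathbb Ee^{\ell^{\rm in}(F)}=(1+\chi^2)^{\binom f2}\le e^{f/2}$. The probability that (10) fails for such a set is at most
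$$
e^{-5\sqrt n}\sum_f\frac{(e^{3/2}n)^f}{(f!)^2}\le\exp\{(2e^{3/4}-5)\sqrt n\}=o(1).
$$

Next let $n/M<f\le\beta n$. Uniformly in this range, $\log f!-f=(1-o(1))f\log n$. Put
$$w=\frac nf,\qquad u=\frac2{1-c\beta}\cdot\frac{\log(ew)}{\log n}=o(1).$$
Then $(1+u)M^u\le(eM)^u=(ew)^\gamma$, where $\gamma=o(1)$ does not depend on $f$. The function $(ew)^\gamma/w$ decreases in $w$, and $w\ge1/\beta$. Lemma 4 gives
$$
\log\mathbb Ee^{u\ell^{\rm in}(F)}\le uf\,\frac{(ew)^\gamma}w\,\frac{nI+1}2\le uf(c\beta+o(1))\log n.
$$
There are at most $(ew)^f$ sets of size $f$. The probability that one of them violates (10) is at most
$$
\exp\big\{f\log(ew)-uf(1-c\beta-o(1))\log n\big\}\le e^{-f/2}.
$$
The sum over $f>n/M$ tends to $0$. ∎

### A.4 Proof of Corollary 5, and other examples

**Bernoulli weights.** The singular values of $R$ are those of the matrix $(\sqrt{p_{ab}})$. Thus $\lambda_1+\lambda_2=1$ and $\lambda_1\lambda_2=(\sqrt{p_{00}p_{11}}-\sqrt{p_{01}p_{10}})^2$.

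In Corollary 5, we have $L(1,1)=\kappa$, $L(0,1)=L(1,0)=1+O(p)$ and $L(0,0)=1+O(p^2)$. Therefore
$$
J\sim p^2(1-\sqrt\kappa)^2,\qquad I\sim p^2\phi(\kappa),\qquad\chi^2=O(p^2),
$$
and the laws are diffuse.

The function $\phi(z)-2(1-\sqrt z)^2$ and its derivative vanish at $1$. Its second derivative $z^{-1}-z^{-3/2}$ is negative on $(0,1)$. Hence $\lim I/J<2$, and Theorem 3 gives the stated thresholds. Their ratio $2(1-\sqrt\kappa)^2/\phi(\kappa)$ is continuous, equals $2$ at $\kappa=0$, and tends to $1$ as $\kappa\to1$.

Now let $\kappa>0$. The $\ell_e$ are uniformly bounded and $V\sim\kappa p^2\log^2\kappa$. So $S$ satisfies the central limit theorem, with standard deviation of order $\sqrt{n\log n}$, which is much larger than $\sqrt n$.

Fix $\eta>0$ small in terms of $\kappa$. If $nI/2\ge(1-\eta)\log n$, then $nJ\ge(1+\eta)\log n$, and Theorem 4 gives the assertions about $z_n$. Otherwise $z_n\to-\infty$, and Theorem 3 gives them. ∎

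For $\kappa=0$, the planted graphs can always be placed edge-disjointly on one vertex set. Since $\mathrm{TV}_n\to0$ below the threshold, two independent copies of $G(n,p)$ admit such a packing w.h.p. when $np^2\le(2-\varepsilon)\log n$. The first moment $n!(1-p^2)^{\binom n2}$ rules it out when $np^2\ge(2+\varepsilon)\log n$. This packing threshold was determined up to a constant factor in [BJS17].

**Gaussian weights.** Gaussian integration gives
$$I=-\tfrac12\log(1-\rho^2),\qquad\chi^2=\frac{\rho^2}{1-\rho^2},\qquad\sum_i\lambda_i^2=\sqrt{1-\rho^2}.$$
Since $\lambda_1^2\le\sum_i\lambda_i^2\le\min\{\lambda_1,\lambda_1^2+(1-\lambda_1)^2\}$, we obtain $J\sim\rho^2/4$ as $\rho\to0$. Both conditions in Theorem 3 reduce to $n\rho^2=4\log n$.

**An obstruction of intermediate size.** Fix $a\in(1,2)$, $\tau>0$ and an integer $k\ge4$. Give each pair of matched edges two independent components.

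- The first is a uniform pair of distinct colours among $q=\lceil n/(a\log n)\rceil$. For this component, $\ell_e=I=J=\log\frac q{q-1}$.
- The second is a label that is the same in both graphs. It is empty with probability $1-\tau/n$, and otherwise uniform among $n^k$ values. For this component, $J=-\log(1-\tau/n)$. An empty label contributes this same amount to $\ell_e$, and a nonempty one contributes $(k+1+o(1))\log n$.

The quantities $I$ and $J$ add over independent components. So $nJ\sim a\log n$ and $nI\sim(a+\tau(k+1))\log n$.

Let $D_0$ be the set of vertices on no labelled edge. Its size is $(e^{-\tau}+o(1))n$ w.h.p. Among nonempty subsets of $D_0$, the ratio $\ell(D)/|D|$ is smallest at $D=D_0$. Also, every $D$ satisfies $\ell(D)\ge\ell(D\cap D_0)+2|D\setminus D_0|\log n$. Hence
$$
\Gamma\sim a\,(1-e^{-\tau}/2)\log n.
$$
By Theorems 1 and 2, the exact recovery threshold is $a=2/(2-e^{-\tau})$. For $1<a<2/(2-e^{-\tau})$, recovery fails although the law is above the local threshold and $nI/\log n$ can be made as large as we wish by increasing $k$.
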